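\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{thm}{section}

\renewcommand{\phi}{\varphi}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calX}{\mathcal{X}}

\title{The limits of element-wise error bounds for convex change point estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the element-wise error bound of the fused lasso can be improved, for a piecewise constant signal of length $n$ in Gaussian noise of known variance $\sigma^2$. We construct a convex estimator whose error at distance $d$ from the nearest end of a segment of length $m$ is $O(\sigma/\sqrt d+\sigma\sqrt{\log(en/m)/m})$, for all signals and with one tuning parameter that does not depend on the signal. No estimator with parametric accuracy at the zero signal improves this order uniformly over signals, and the fused lasso misses it by a power of $n$ for every tuning parameter. In the bulk of a given short segment, our estimator can be tuned to come arbitrarily close, in probability, to the optimal constant $\sqrt2$. We then consider very large jumps between segments of comparable length, and characterize the element-wise bounds that convex penalties can attain: their partial sums must form an upper envelope of a random walk. The criterion is exact up to an additive term of oracle order and a factor of three in the failure probability.
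\end{abstract}

\section{Introduction}
In offline change point analysis one observes a noisy version of a signal that is constant on a few segments, and one wants to recover the segments and their levels. Some methods search over segmentations, such as jump-penalized least squares \cite{Boysen} and multiscale segmentation \cite{Frick}. Others solve a convex problem. The best known of these is the fused lasso, or total variation regularized estimator \cite{ROF,Tibshirani}.

Most guarantees for these methods concern the sum of squared errors. Zhang \cite{Zhang2019} showed that the error of the fused lasso can be controlled at every observation. Up to logarithmic factors, his bound at distance $d$ from the nearest end of a segment of length $m$ is
\begin{equation}\label{eq:three}
\frac{\sigma}{\sqrt d}+\frac{\sigma^2}{\lambda}+\frac{\lambda}{m},
\end{equation}
where $\lambda$ is the tuning parameter. The first term describes a layer of larger errors around each change point. The other two are balanced at $\lambda\approx\sigma\sqrt m$, so one value of $\lambda$ cannot suit both short and long segments.

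This work asks which parts of \eqref{eq:three} are due to total variation, which to convexity, and which to the statistical problem itself. We give two answers. First, the conflict between the last two terms is due to total variation. We construct a convex penalty for which they are replaced by $\sigma\sqrt{\log(en/m)/m}$ in every segment, while the first term carries no logarithm. When the jumps may have any size, the resulting bound has the best possible order among estimators that have parametric accuracy at the zero signal.

Second, when the jumps are very large and the segments have comparable lengths, the first term is due to convexity. Nonconvex methods remove it. We show that a convex penalty cannot remove it, but can move it. The errors at the $d$ points next to a change point must add up to at least the fluctuation of $d$ noise terms, and this is essentially the only restriction. For instance, some convex penalty has errors of oracle order everywhere except at the two points adjacent to each jump.

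Section~\ref{sec:background} fixes the notation and reviews earlier work. Section~\ref{sec:any} treats jumps of arbitrary size, and Section~\ref{sec:large} treats large jumps.

\section{Mathematical Background and Context}\label{sec:background}
\subsection{Background}
We observe
\[
y_i=x_i+\epsilon_i,\qquad 1\le i\le n,
\]
where the $\epsilon_i$ are independent $N(0,\sigma^2)$ and $\sigma$ is known. The \emph{segments} of $x$ are the maximal intervals on which it is constant, and their lengths are $m_1,\dots,m_K$. The index $i$ lies in segment $k(i)$. If that segment is $(a,b]=\{a+1,\dots,b\}$, we put $d_i=\min(i-a,\,b+1-i)$. For a vector $v$ and an interval $I$ we write $v(I)=\sum_{i\in I}v_i$. A vector $z$ \emph{jumps at} $a$ if $z_{a+1}\ne z_a$.

A convex penalty $R$ (proper and lower semicontinuous) defines the estimator
\begin{equation}\label{eq:prox}
\hat x=\argmin_{z\in\reals^n}\ \tfrac12\|y-z\|^2+R(z).
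\end{equation}
The map $y\mapsto\hat x$ is \emph{nonexpansive}, that is, $1$-Lipschitz for the Euclidean norm. The fused lasso is the case $R(z)=\frac\lambda2\sum_i|z_{i+1}-z_i|$.

Our construction uses a \emph{cost} $\omega:[0,\infty)\to[0,\infty)$. We assume throughout that $\omega(0)=0$, that $\omega>0$ elsewhere, and that $\omega^2$ is concave. Then $\omega$ is concave and nondecreasing, $g(\ell)=\omega(\ell)/\ell$ is nonincreasing, and
\begin{equation}\label{eq:cost}
\omega(\ell+s)\le\omega(\ell)\sqrt{1+s/\ell}\le\omega(\ell)+s\,g(\ell)/2\qquad(\ell>0,\ s\ge0).
\end{equation}
We call the solution of \eqref{eq:prox} with the penalty
\[
R_\omega(z)=\min\Big\{\sum_I\omega(|I|)\,|c_I|\ :\ z=\sum_Ic_I\one_I\Big\}
\]
the \emph{interval lasso}. Here $I$ runs over all intervals in $\{1,\dots,n\}$. If $\omega\equiv\lambda$ on $(0,\infty)$, this is the fused lasso with the boundary values $z_0=z_{n+1}=0$. By linear programming duality, $R_\omega$ is the support function of the polytope $\{v:|v(I)|\le\omega(|I|)\text{ for all }I\}$. Moreau's decomposition therefore gives
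\begin{equation}\label{eq:dual}
\hat x=\argmin\big\{\|z\|\ :\ |(y-z)(I)|\le\omega(|I|)\text{ for all intervals }I\big\},
\end{equation}
a convex quadratic program with $O(n^2)$ constraints. Our main choice of cost is
\begin{equation}\label{eq:omega}
\omega(\ell)=\lambda\sqrt{\ell\,\log(e+L/\ell)},\qquad L\ge n .
\end{equation}
Its square is concave, being a perspective of the concave function $\log(e+\cdot)$.

We write $S_d$ for a random walk with $N(0,\sigma^2)$ steps, and often use the maximal inequality
\begin{equation}\label{eq:maximal}
\Pr\Big(\max_{d\le s}S_d>u\Big)\le\exp\big(-u^2/(2s\sigma^2)\big),\qquad u>0.
\end{equation}

\subsection{Existing theoretical results}
Zhang \cite[Theorem 3.1]{Zhang2019} proved that, with probability at least $1-1/t^2$, the fused lasso satisfies
\begin{equation}\label{eq:zhang}
|\hat x_i-x_i|\le\max\Big(\frac{M}{\sqrt{d_i}},\ \frac{M^2}{4\lambda},\ \frac{2\lambda}{m_{k(i)}}+\frac{2M}{\sqrt{m_{k(i)}}}\Big)\quad\text{for all }i,\qquad M=2\sigma\sqrt{\log(nt)}.
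\end{equation}
His proof treats one segment at a time, uniformly in the fitted values outside it. We follow this plan.

Zhang and Chatterjee \cite{ZhangChatterjee} reduced the logarithms to iterated logarithms for a fixed $i$, and allowed general convex losses. Chatterjee \cite{Chatterjee} found an exact minmax formula for $\hat x_i$ and derived local rates for general signals, and Ghoshal and Chatterjee \cite{Ghoshal} treated quantile regression. We borrow from \cite{ZhangChatterjee,Chatterjee} the device of averaging over a level set of the fit. Zhang \cite{Zhang2026} recently obtained three-term upper and lower bounds for two-dimensional total variation denoising. In all of these results the best $\lambda$ depends on the local structure of the signal.

For the sum of squared errors, Guntuboyina et al.\ \cite{Guntuboyina} proved the rate $\sigma^2K\log(en/K)$ for the optimally tuned fused lasso under a minimum length condition. Fan and Guan \cite[Theorem 4.2]{FanGuan} showed that without such a condition its worst-case risk is at least $c\sigma^2\sqrt{nK}/(\log n)^5$ for $K\ge3$.

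Soft thresholding of Haar coefficients \cite{DJ} is a convex method that needs no knowledge of the segment lengths. Summing its thresholds over scales gives the bound $\sigma\sqrt{\log n/d_i}$, with a logarithm throughout the layer. That pointwise adaptation costs a logarithm somewhere is classical \cite{Lepski,BrownLow,LepskiSpokoiny}.

Constraints of the type \eqref{eq:dual} go back to Nemirovski \cite{Nemirovski} and Davies and Kovac \cite{DaviesKovac}, and the scale calibration in \eqref{eq:omega} to D\"umbgen and Spokoiny \cite{DS}. Grasmair, Li and Munk \cite{MIND} minimize a Sobolev seminorm under such constraints and prove $L^q$ rates for smooth functions. The penalty $R_\omega$ is an atomic norm in the sense of \cite{CRPW}. It can also be read as the cost of transporting the upward jumps of $z$ to its downward jumps, a concave-cost problem of the kind studied by McCann \cite{McCann}. We know of no earlier element-wise analysis of \eqref{eq:dual} for a nonconstant cost, and of no earlier description of the element-wise bounds available to convex penalties.

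\section{Jumps of arbitrary size}\label{sec:any}
We first state the upper bounds and the matching lower bounds. The upper bounds rest on a deterministic result, Theorem~\ref{thm:det}, which is stated in Section~\ref{sec:pf_upper} and proved in Section~\ref{sec:pf_det}.

\subsection{Main results for the interval lasso}
Put
\[
\psi_n(d,m)=\frac1{\sqrt d}+\sqrt{\frac{\log(e+n/m)}{m}}.
\]

\begin{thm}\label{thm:upper}
Let $\hat x$ be the interval lasso with the cost \eqref{eq:omega} and $\lambda\ge102\sigma$. For every signal and every $i$,
\[
\big(\E|\hat x_i-x_i|^2\big)^{1/2}\le\frac{28\sigma}{\sqrt{d_i}}+2\lambda\sqrt{\frac{\log(e+L/m_{k(i)})}{m_{k(i)}}}.
\]
In particular, for $\lambda=102\sigma$ and $L=n$ the left side is at most $204\,\sigma\,\psi_n(d_i,m_{k(i)})$.
\end{thm}

Nothing is assumed about the number, lengths or levels of the segments. In each segment the bound is what \eqref{eq:three} would give if $\lambda$ were tuned to that segment, apart from the logarithm.

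The constant $102$ is far from necessary if we ask only for a bound in probability. For $i$ in a segment $J$, let
\begin{equation}\label{eq:N}
N_i=\max\big\{|\epsilon(I)|/|I|\ :\ i\in I\subseteq J,\ |I|\ge d_i/2\big\}.
\end{equation}
Lemma~\ref{lem:prob} shows that $(\E N_i^2)^{1/2}\le28\sigma/\sqrt{d_i}$.

\begin{thm}\label{thm:sharp}
Let $\hat x$ be the interval lasso with the cost \eqref{eq:omega} and $\lambda>\sqrt2\,\sigma$. Let $J$ be a segment of $x$ of length $m$. Then
\begin{equation}\label{eq:sharp}
|\hat x_i-x_i|\le N_i+\lambda\sqrt{\frac{\log(e+L/m)}{m}}\qquad\text{for all }i\in J,
\end{equation}
except on an event whose probability is bounded by a function of $\lambda/\sigma$ and $L/m$ that tends to $0$ as $L/m\to\infty$. Moreover, if $x=0$, then $\Pr(\hat x=0)\to1$ as $L/n\to\infty$.
\end{thm}

The next result applies to all estimators, convex or not. Its proof uses standard testing arguments \cite{BrownLow,DS}. The subscript $0$ refers to the zero signal.

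\begin{thm}\label{thm:lower}
\textup{(a)} Let $i=\lceil n/2\rceil$, $m\le n/4$ and $1\le d\le(m+1)/2$. If an estimator satisfies $\E_0\hat x_i^2\le C_0\sigma^2/n$, then some signal with at most four segments has $d_i=d$, $m_{k(i)}=m$ and
\[
\E|\hat x_i-x_i|\ge c\,\sigma\,\psi_n(d,m),
\]
where $c>0$ depends only on $C_0$.

\textup{(b)} Let $n/m\to\infty$, and suppose that $\Pr_0\big(|\hat x_i|\le\sigma/\sqrt m\text{ for all }n/4<i\le3n/4\big)\to1$. For every fixed $\lambda<\sqrt2\,\sigma$ there are signals with three segments, the middle one $J$ of length $m$, such that with probability tending to one
\[
|\hat x_i-x_i|\ge\lambda\sqrt{\log(n/m)/m}\qquad\text{for all }i\in J.
\]
\end{thm}

Any estimator whose root mean square error is $O(\sigma\psi_n)$ satisfies the hypothesis of (a). Thus neither term of $\psi_n$ can be reduced in order without giving up the other cases of the bound. For the constant, take $L=n\log n$ and $m\le n^{1-c}$ with $c>0$ fixed. The interval lasso then satisfies the hypothesis of (b), and at points with $d_i\asymp m$ the right side of \eqref{eq:sharp} is $(1+o_P(1))\lambda\sqrt{\log(n/m)/m}$. So $\sqrt2$ is the optimal constant.

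The fused lasso is polynomially far from this benchmark. The following is an element-wise counterpart of the lower bound of Fan and Guan.

\begin{lemma}\label{lem:tv}
For large $n$ and every $\lambda\ge0$, there are a signal with at most three segments and an index $i$ at which the fused lasso has $(\E|\hat x_i-x_i|^2)^{1/2}\ge c\,(n/\log n)^{1/4}\,\sigma\psi_n(d_i,m_{k(i)})$, with $c>0$ universal.
\end{lemma}
\begin{proof}
Let $\lambda_0=\sigma(n\log n)^{1/4}$. The optimality conditions give $|(y-\hat x)(I)|\le\lambda$ for every interval $I$, and $\hat x_i=y_i-\lambda$ at an interior strict local maximum of $\hat x$. If $\lambda\ge\lambda_0$, take $x=h\one_{\{i\}}$ with $1<i<n$. As $h\to\infty$ the error at $i$ tends to $\epsilon_i-\lambda$, whereas $\psi_n(1,1)\asymp\sqrt{\log n}$. If $\lambda<\lambda_0$, take $x=0$ and a central interval $I$ of length $\ell=\lceil4\lambda_0^2/\sigma^2\rceil$. By the triangle inequality in $L^2$, some $i\in I$ has root mean square error at least $(\sigma\sqrt\ell-\lambda_0)/\ell\ge\sigma/(2\sqrt\ell)$, whereas $\psi_n(d_i,n)\asymp n^{-1/2}$.
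\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf_upper}
The main step is the following bound, which holds for every data vector and every cost.

\begin{thm}\label{thm:det}
Let $y\in\reals^n$, let $\hat x$ be given by \eqref{eq:dual}, let $J$ be an interval of length $m$, and let $\alpha\in\reals$. On $J$ put $\epsilon=y-\alpha$. Define $d_i$ with respect to the ends of $J$, define $N_i$ by \eqref{eq:N}, and set
\[
\beta=\frac{\omega(m)}m,\qquad \eta=\max_{I\subseteq J}\frac{\big(|\epsilon(I)|-\omega(|I|)/12\big)_+}{|I|}.
\]
Then $|\hat x_i-\alpha|\le N_i+6\eta+\tfrac76\beta$ for all $i\in J$.
\end{thm}

Suppose that $\omega\equiv\lambda$ and $|\epsilon(I)|\le M\sqrt{|I|}$ for all $I$. Then $N_i\le M\sqrt{2/d_i}$, $\eta\le3M^2/\lambda$ and $\beta=\lambda/m$, which are the three terms of \eqref{eq:zhang}. A cost that grows like the noise makes the middle term negligible, as the next lemma shows.

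\begin{lemma}\label{lem:prob}
For Gaussian noise, $(\E N_i^2)^{1/2}\le28\sigma/\sqrt{d_i}$. For the cost \eqref{eq:omega} with $\lambda\ge102\sigma$, also $\E\eta^2\le192\sigma^2/m$.
\end{lemma}
\begin{proof}
Write $d=d_i$. If $I=(a,b]$ contains $i$ and $2^{j-1}d\le|I|<2^jd$, then $\epsilon(I)$ is the sum of $\epsilon((a,i])$ and $\epsilon((i,b])$. These are values of two fixed random walks at times at most $2^jd$. By Doob's inequality,
\[
(\E N_i^2)^{1/2}\le\sum_{j\ge0}\frac{4\sigma\sqrt{2^jd}}{2^{j-1}d}\le\frac{28\sigma}{\sqrt d}.
\]

Next let $r\le m$ be a power of two. Each interval $I\subseteq J$ with $r\le|I|<2r$ lies in one of at most $2m/r$ fixed windows of length at most $3r$. Let $Z$ be twice the largest absolute partial sum of the noise in one such window, so that $|\epsilon(I)|\le Z$. By \eqref{eq:maximal}, $\Pr(Z>u)\le2\exp(-u^2/(24\sigma^2r))$. Integrating this with $w=\omega(r)/12$ gives
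\[
\E(Z-w)_+^2\le48\sigma^2r\exp\big(-w^2/(24\sigma^2r)\big)\le48\sigma^2r\,(r/L)^3,
\]
because $102^2\ge3\cdot24\cdot144$. Therefore
\[
\E\eta^2\le\sum_r\frac{2m}{r}\cdot\frac{48\sigma^2r(r/L)^3}{r^2}\le\frac{192\sigma^2m^2}{L^3}\le\frac{192\sigma^2}m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Theorem~\ref{thm:det} to the segment containing $i$, with $\alpha=x_i$. By Lemma~\ref{lem:prob}, $6(\E\eta^2)^{1/2}\le84\sigma/\sqrt m\le\frac56\beta$. The triangle inequality in $L^2$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}\label{sec:pf_det}
Let $v=y-\hat x$, and let $V$ be its partial sum sequence, so that $v((s,t])=V(t)-V(s)$. The constraints in \eqref{eq:dual} say that
\[
|V(t)-V(s)|\le\omega(|t-s|)\qquad\text{for all }s,t.
\]
Shift the indices so that $J=(0,m]$. On $J$ write $e=\hat x-\alpha$, so that $v=\epsilon-e$. An interval $I$ is \emph{tight} if $|v(I)|=\omega(|I|)$.

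Suppose that $\hat x$ jumps upward at $a$. Lowering $V(a)$ slightly raises $\hat x_a$ and lowers $\hat x_{a+1}$ by the same amount, and so decreases $\|\hat x\|$. Some constraint must forbid this. The same argument applies to a downward jump at $b$. Hence there are points $a'\ne a$ and $b'\ne b$, which we call \emph{partners} of these jumps, with
\begin{equation}\label{eq:partner}
V(a')-V(a)=\omega(|a'-a|),\qquad V(b)-V(b')=\omega(|b'-b|).
\end{equation}
Partners may lie outside $[0,m]$. For $0<\ell\le m$, let $\mathcal P(\ell)$ be the following property:
\begin{quote}
every jump of $\hat x$ at a point of $\{1,\dots,m-1\}$ has a partner that is at distance at least $\ell$ from it or lies outside $[0,m]$.
\end{quote}
It holds whenever $J$ contains no tight interval shorter than $\ell$.

Call $(a,b]\subseteq J$ an \emph{$h$-peak} if both of the following hold:
\begin{itemize}
\item the mean of $e$ is at least $h$ on each nonempty subinterval $(a,t]$ and $(t,b]$;
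\item $a=0$ or $e_a<h$, and $b=m$ or $e_{b+1}<h$.
\end{itemize}
Then $\hat x$ jumps upward at $a$ if $a>0$, and downward at $b$ if $b<m$.

\begin{lemma}\label{lem:peak}
Assume $\mathcal P(\ell)$, and assume that $\epsilon(I')<\omega(|I'|)+h|I'|$ for all intervals $I'\subseteq J$. Let $I=(a,b]$ be an $h$-peak of length $r$. Put $\gamma=\max(\beta,\,g(\ell)/2)$ and $\rho=\min(\ell,\,a,\,m-b)$. Then
\[
\textup{(i)}\ \ v(I)\ge-\gamma r,\qquad\qquad\textup{(ii)}\ \ v(I)\ge\omega(\rho)/4\ \text{ if }r\le\rho.
\]
\end{lemma}
\begin{proof}
Choose partners $a'$ and $b'$ as in $\mathcal P(\ell)$, with the conventions $a'=a$ if $a=0$ and $b'=b$ if $b=m$. Put $s=|a'-a|$ and $s'=|b'-b|$. By \eqref{eq:partner},
\begin{equation}\label{eq:two}
v(I)=\omega(s)+\omega(s')+V(b')-V(a')\ge\omega(s)+\omega(s')-\omega(s+s'+r).
\end{equation}

(i) Suppose that $a>0$. If $a<a'\le b$, then $\epsilon((a,a'])=\omega(s)+e((a,a'])\ge\omega(s)+hs$, which is excluded. If $a'>b$, then
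\[
v(I)=\omega(s)-\big(V(a')-V(b)\big)\ge\omega(s)-\omega(s-r)\ge0.
\]
If $0\le a'<a$, then $s\ge\ell$, and \eqref{eq:cost} gives
\[
v(I)\ge\omega(s)-\omega(s+r)\ge-r\,g(s)/2\ge-\gamma r.
\]
So (i) holds unless $a'\le0$. In the same way it holds unless $b'\ge m$. In the remaining case $u=s+s'+r\ge m$. Since $\omega(s)\ge s\,g(u)$ and $\omega(s')\ge s'g(u)$, inequality \eqref{eq:two} gives $v(I)\ge-r\,g(u)\ge-\beta r$.

(ii) Here $0<a<b<m$, and $\mathcal P(\ell)$ gives $s,s'\ge\rho$. By concavity, the right side of \eqref{eq:two} is nondecreasing in $s$ and in $s'$. Hence
\[
v(I)\ge2\omega(\rho)-\omega(3\rho)\ge(2-\sqrt3)\,\omega(\rho)\ge\omega(\rho)/4.\qedhere
\]
\end{proof}

To prove the theorem, let $\ell$ be the length of a shortest tight interval in $J$, or $\ell=m$ if there is none. Then $\mathcal P(\ell)$ holds. By the definition of $\eta$, the noise hypothesis of Lemma~\ref{lem:peak} holds for every $h>\eta$. We may replace $(y,\alpha)$ by $(-y,-\alpha)$ in either of the two steps below.

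\medskip\noindent\emph{Step 1: $\gamma\le\max(\beta,4\eta)$.} If $J$ contains no tight interval, then $\gamma=\beta$. Otherwise we may assume that some $I_0\subseteq J$ of length $\ell$ has $v(I_0)=-\omega(\ell)$. Then
\begin{equation}\label{eq:I0}
e(I_0)\ge\tfrac{11}{12}\omega(\ell)-\eta\ell.
\end{equation}
Let $h=\gamma+\eta+g(\ell)/12$. We claim that $e(I)-h|I|\le\omega(\ell)/12$ for all $I\subseteq J$. Suppose that the maximum of the left side is positive, and take a longest maximizer $I$, of length $r$. Removing an initial or final part of $I$ does not increase the left side, and adding a neighbouring point decreases it. So $I$ is an $h$-peak. By Lemma~\ref{lem:peak}(i),
\[
e(I)-hr\le\frac{\omega(r)}{12}+\eta r+\gamma r-hr=\frac{\omega(r)-g(\ell)r}{12}\le\frac{\omega(\ell)}{12}.
\]
The last step uses $\omega(r)\le\omega(\ell)$ for $r\le\ell$, and $\omega(r)\le g(\ell)r$ for $r\ge\ell$. This proves the claim.

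Applying the claim to $I_0$ and using \eqref{eq:I0}, we get $\frac34g(\ell)\le\gamma+2\eta$. So either $\gamma=\beta$, or $\gamma=g(\ell)/2\le4\eta$.

\medskip\noindent\emph{Step 2: the bound at $i$.} We may assume that $h=e_i>\eta$. Let $I=(a,b]$ be the largest interval in $J$ that contains $i$ and on which $e\ge h$, and let $r=|I|$. It is an $h$-peak, and
\begin{equation}\label{eq:level}
hr\le e(I)=\epsilon(I)-v(I).
\end{equation}
If $r\ge d_i/2$, Lemma~\ref{lem:peak}(i) gives $h\le N_i+\gamma$.

Now let $r<d_i/2$. Then $\min(a,m-b)\ge d_i-r>r$. If $r\le\ell$, then $r\le\rho$, and Lemma~\ref{lem:peak}(ii) gives $hr\le\omega(r)/12+\eta r-\omega(\rho)/4\le\eta r$, a contradiction. If $r>\ell$, then $g(r)\le2\gamma$, and Lemma~\ref{lem:peak}(i) gives $h\le g(r)/12+\eta+\gamma\le\eta+\frac76\gamma$.

In all cases $h\le N_i+\eta+\frac76\gamma$, which by Step 1 is at most $N_i+6\eta+\frac76\beta$. \qed

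\subsection{Proof of Theorem~\ref{thm:sharp}}
When $\lambda$ is close to $\sqrt2\,\sigma$, the noise almost saturates the constraints on short intervals, and Step 1 above is not available. We replace it by a continuity argument. We keep the notation of Section~\ref{sec:pf_det}, with $\alpha$ the level of $x$ on $J$.

Fix $\kappa<1$ with $\kappa\lambda>\sqrt2\,\sigma$, and put $c=(1-\kappa)/200$. Consider the following conditions on the noise.
\begin{itemize}
\item[(G1)] $|\epsilon(I)|\le\kappa\,\omega(|I|)$ for all $I\subseteq J$.
\item[(G2)] For every $s\ge1$, $|\epsilon(I)|\le c\,\omega(s)$ whenever $I$ lies among the first $s$ or the last $s$ points of $J$.
\end{itemize}
By \cite[Theorem 2.1]{DS}, a standard Brownian motion $B$ satisfies
\[
\sup_{0\le s<t\le1}\Big(\frac{|B(t)-B(s)|}{\sqrt{t-s}}-\sqrt{2\log\frac1{t-s}}\Big)<\infty\quad\text{almost surely}.
\]
By scaling, (G1) fails with at most the probability that this supremum exceeds $(\kappa\lambda/\sigma-\sqrt2)\sqrt{\log(L/m)}$. Applying \eqref{eq:maximal} separately to each range $m2^{-j-1}<s\le m2^{-j}$ shows that (G2) fails with probability at most $4\sum_{j\ge0}(2^jL/m)^{-c^2\lambda^2/(16\sigma^2)}$. Both bounds tend to $0$ as $L/m\to\infty$. If $x=0$, then $J$ is the whole sample and (G1) forces $\hat x=0$ by \eqref{eq:dual}. This proves the last assertion of the theorem. From now on assume (G1) and (G2).

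\medskip\noindent\emph{Step 1: $\mathcal P(m/2)$ implies \eqref{eq:sharp}.} For $\ell=m/2$ we have $\gamma=\beta$. By symmetry let $h=e_i>0$, and take the $h$-peak $I$ of \eqref{eq:level}. Lemma~\ref{lem:peak} applies by (G1). If $r\ge d_i/2$, it gives $h\le N_i+\beta$, which is \eqref{eq:sharp}. If $r<d_i/2$, then $\rho\ge d_i/2>r$, so $v(I)\ge\omega(d_i/2)/4$. Also $I$ lies among the first or last $2d_i$ points of $J$, so $\epsilon(I)\le c\,\omega(2d_i)\le2c\,\omega(d_i/2)$. Now \eqref{eq:level} gives $h<0$, a contradiction.

\medskip\noindent\emph{Step 2: \eqref{eq:sharp} implies that no interval in $J$ shorter than $m/2$ is tight.} An interval of length $r\ge d_i/2$ that contains $i$ lies among the first or last $3r$ points of $J$. Hence $N_i\le\sqrt3\,c\,g(d_i/2)\le4c\,g(d_i)$. For $1\le d\le r$ we have
\[
\log(e+L/d)\le\big(1+\log(r/d)\big)\log(e+L/r)\le2\sqrt{r/d}\,\log(e+L/r).
\]
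So $g(d)\le\sqrt2\,(r/d)^{3/4}g(r)$, and $\sum_{d\le r}g(d)\le6\,\omega(r)$. Each value of $d_i$ occurs at most twice in $J$, and $g$ is nonincreasing. Therefore $\sum_{i\in I}N_i\le48c\,\omega(r)$ for every $I\subseteq J$ of length $r$.

Let $r<m/2$ and $u=\sqrt{r/m}$. By \eqref{eq:cost}, $\omega(m)\le\omega(r)/u$, and hence $\beta r\le u\,\omega(r)$. Using (G1), (G2) with $s=m$, and \eqref{eq:sharp}, we obtain
\[
\frac{|v(I)|}{\omega(r)}\le\min(\kappa,\,c/u)+u+48c.
\]
If $u\le(1-\kappa)/2$, the right side is at most $(1+\kappa)/2+48c<1$. Otherwise it is at most $0.01+1/\sqrt2+0.24<1$.

\medskip\noindent\emph{Step 3: continuity.} For $\theta\in[0,1]$ consider the data $x+\theta\epsilon$. Their noise satisfies (G1) and (G2), so Steps 1 and 2 apply to them. The solution is continuous in $\theta$. Let $\Theta$ be the set of $\theta$ for which $\mathcal P(m/2)$ holds.

The set $\Theta$ is closed. Indeed, if $\theta_j\to\theta$ with $\theta_j\in\Theta$, then a jump of the solution at $\theta$ is a jump of the same sign at $\theta_j$ for large $j$. One of its finitely many admissible partners occurs for infinitely many $j$, and \eqref{eq:partner} passes to the limit.

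The set $\Theta$ is open in $[0,1]$. For $\theta\in\Theta$, Steps 1 and 2 show that no interval in $J$ shorter than $m/2$ is tight. This persists near $\theta$ and implies $\mathcal P(m/2)$.

Finally, $0\in\Theta$. For $\theta=0$, Theorem~\ref{thm:det} gives $|e_i|\le\frac76\beta$ on $J$, so that $|v(I)|\le\frac76u\,\omega(r)<\omega(r)$ whenever $r<m/2$. Hence $\Theta=[0,1]$, and Step 1 at $\theta=1$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
(a) Put $h=\sigma/(2\sqrt{2d})$ and $h'=\sigma/(2\sqrt m)$, and consider
\[
x=h\one_{(i-d,\,i-d+m]},\qquad x'=h\one_{(i+d-1,\,i-d+m]}-h'\one_{(i+d-1-m,\,i+d-1]}.
\]
Both signals have $d_i=d$ and $m_{k(i)}=m$. Since $\|x-x'\|\le h\sqrt{2d}+h'\sqrt m=\sigma$, Pinsker's inequality bounds the total variation distance between the two laws of $y$ by $1/2$. As $x_i-x_i'\ge h$, one of the two signals has $\E|\hat x_i-x_i|\ge h/4\ge\sigma/(12\sqrt d)$.

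If $n>C_0m$, let $\mu^2=\log(n/(C_0m))$, and take the signal $x$ above with height $h=\sigma\mu/\sqrt m$ instead. Its likelihood ratio with respect to the zero signal has second moment $e^{\mu^2}$. By the Cauchy--Schwarz inequality, $\E_x|\hat x_i|\le(C_0\sigma^2/n)^{1/2}e^{\mu^2/2}=\sigma/\sqrt m$. So $\E_x|\hat x_i-x_i|\ge\sigma(\mu-1)/\sqrt m$. Since $d\le m$, the larger of the two lower bounds is at least $c\sigma\psi_n(d,m)$.

(b) Fix $\lambda'\in(\lambda,\sqrt2\,\sigma)$. Place $N\sim n/(2m)$ disjoint intervals $J_j$ of length $m$ in $(n/4,3n/4]$, and let $x^j=h\one_{J_j}$ with $h=\lambda'\sqrt{\log(n/m)/m}$. Under the zero signal, the likelihood ratios $\Lambda_j$ are independent with mean one, and $\E_0\Lambda_j^q=e^{q(q-1)\mu^2/2}$, where $\mu^2=h^2m/\sigma^2$. The von Bahr--Esseen inequality \cite{BE} states that $\E|\sum Y_j|^q\le2\sum\E|Y_j|^q$ for independent centred $Y_j$ and $1\le q\le2$. It gives
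\[
\E_0\Big|\frac1N\sum_j\Lambda_j-1\Big|^q\le4\big(N^{-1}e^{q\mu^2/2}\big)^{q-1}.
\]
This tends to $0$ if $q>1$ is so close to $1$ that $q\lambda'^2<2\sigma^2$. So the event in the hypothesis has probability tending to one under the uniform mixture of the $x^j$, and hence under one of them. On that event the error throughout $J_j$ is at least $h-\sigma/\sqrt m$, which eventually exceeds $\lambda\sqrt{\log(n/m)/m}$. \qed

\subsection{Discussion}
Theorem~\ref{thm:det} does not require the signal to be constant on $J$. For an arbitrary $x\in\reals^n$, take $\alpha=x_i$. The variation of $x$ increases each of $N_i$ and $\eta$ by at most $\max_{j\in J}|x_j-x_i|$. So the estimator with $\lambda=102\sigma$ and $L=n$ satisfies
\[
\big(\E|\hat x_i-x_i|^2\big)^{1/2}\le\min_{J\ni i}\Big(7\max_{j\in J}|x_j-x_i|+204\,\sigma\,\psi_n(d_{i,J},|J|)\Big),
\]
where $d_{i,J}$ is $d_i$ computed with respect to $J$. In \cite{Chatterjee} the fused lasso reaches the best local rate only when $\lambda$ is matched to the local smoothness. Here one value serves all points.

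Squaring and summing Theorem~\ref{thm:upper} gives $\E\|\hat x-x\|^2\le C\sigma^2K\log(en)$ with no condition on the segment lengths.

\section{Large jumps}\label{sec:large}
The lower bound $\sigma/\sqrt d$ in Theorem~\ref{thm:lower} comes from jumps that are too small to be located. If all jumps are large enough, least squares over segmentations into $K$ pieces finds the true segments with high probability. It then behaves like the oracle that averages $y$ over each segment, and has no layer at all. We now describe what convex penalties can do in this regime.

Let $K\ge2$, and assume that $D=n/(4K)$ is an integer. Let $\calX(H)$ be the set of signals with exactly $K$ segments, all of length between $2D$ and $6D$, whose jumps have absolute value at least $H>0$. A \emph{profile} is any function $\phi:\{1,2,\dots\}\to[0,\infty)$. We put
\[
\Phi(d)=\sum_{j\le d}\phi(j),\qquad q(\phi)=\Pr\big(S_d\le\Phi(d)\text{ for all }1\le d\le D\big).
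\]

\begin{thm}\label{thm:profile}
Let $\phi$ be a profile and let $0<\delta<1/3$.

\textup{(a)} Suppose that for some nonexpansive estimator and some $H$,
\[
\Pr\big(|\hat x_i-x_i|\le\phi(d_i)\text{ for all }i\big)\ge1-\delta\qquad\text{for every }x\in\calX(H).
\]
Then $q(\phi)^{K-1}\ge1-\delta$.

\textup{(b)} Conversely, suppose that $q(\phi)^{K-1}\ge1-\delta$. Then there are a convex penalty and a number $H$, depending on $n,K,\sigma,\delta$ and $\phi$, such that for every $x\in\calX(H)$, with probability at least $1-3\delta$,
\[
|\hat x_i-x_i|\le\phi(d_i)+16\sigma\sqrt{\frac{\log(2K/\delta)}D}\qquad\text{for all }i.
\]
\end{thm}

The additive term in (b) has the order of the largest error of the oracle at this confidence level. No constant factor is lost in $\phi$.

Part (a) implies that $\Pr(S_d>\Phi(d))\le2\delta/(K-1)$ for each $d\le D$. For small $\delta/K$, the bounds at the $d$ points next to a jump must therefore add up to at least about $\sigma\sqrt{2d\log(K/\delta)}$, however large the jumps are.

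Part (b) shows that this total can be placed as close to the jump as we like. By \eqref{eq:maximal}, the profile with $\phi(1)=\sigma\sqrt{2D\log(K/\delta)}$ and $\phi(d)=0$ for $d\ge2$ satisfies the criterion. So some convex estimator has errors of oracle order at all points with $d_i\ge2$. In particular, the lower bound on partial sums cannot be turned into a lower bound at each distance.

For the shape $M/\sqrt{d_i}$ that appears in \eqref{eq:zhang}, the theorem determines how much of the factor $M=2\sigma\sqrt{\log(nt)}$ is needed.

\begin{cor}\label{cor:M}
Let $\delta\le1/8$. Let $M^*$ be the infimum of those $M$ for which some convex penalty and some $H$ give $\Pr(|\hat x_i-x_i|\le M/\sqrt{d_i}\text{ for all }i)\ge1-\delta$ for every $x\in\calX(H)$. Then, up to universal constants,
\[
M^*\asymp\sigma\sqrt{\log(K/\delta)+\log\log(eD)}.
\]
\end{cor}
\begin{proof}
For $\phi(d)=M/\sqrt d$ we have $M\sqrt d\le\Phi(d)\le2M\sqrt d$. Suppose that the bound holds with $M$. Part (a) at $d=1$ gives $\Pr(S_1>M)\le2\delta/(K-1)\le1/4$, so $M\ge c\sigma\sqrt{\log(K/\delta)}$. Part (a) also gives $\Pr(\max_{d\le D}S_d/\sqrt d\le2M)\ge7/8$. By the Darling--Erd\H{o}s theorem \cite{DE}, this maximum divided by $\sigma\sqrt{2\log\log D}$ tends to $1$ in probability. So $M\ge c\sigma\sqrt{\log\log(eD)}$ for large $D$, and for bounded $D$ the first bound suffices.

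Conversely, \eqref{eq:maximal} on dyadic ranges of $d$ gives $1-q(\phi)\le\log_2(2D)\,e^{-M^2/(4\sigma^2)}$. Take $M^2=4\sigma^2\log(3K\log_2(2D)/\delta)$ and apply (b) with $\delta/3$. Since $d_i\le3D$, the additive term is at most a constant times $M/\sqrt{d_i}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}(a)}
We let the jumps tend to infinity, as in the low-noise analysis of proximal denoisers by Oymak and Hassibi \cite{OH}, and then select a signal that is least favourable at all of its change points at once.

Let $r(y)=y-\hat x(y)$ be the residual map. Since the estimator is nonexpansive,
\begin{equation}\label{eq:mono}
\langle r(y)-r(y'),\,y-y'\rangle\ge0\qquad\text{for all }y,y'.
\end{equation}
For $\chi\in\reals^n$ put $Q(\chi)=\sup_y\langle r(y),\chi\rangle\in(-\infty,\infty]$.

Let $\mathcal C$ be the finite set of vectors in $\{0,1\}^n$ that start with $0$ and jump exactly at points $\tau_1,\dots,\tau_{K-1}$ with $|\tau_k-4kD|\le D$. All their positive multiples by $h\ge H$ lie in $\calX(H)$. Fix $\chi\in\mathcal C$ that maximizes $Q$ over $\mathcal C$.

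For each $k$, choose a direction in which $\tau_k$ can be moved by $D$ without leaving its permitted range. For $1\le d\le D$, let $\chi^{k,d}\in\mathcal C$ be obtained by moving $\tau_k$ by $d$ in that direction. Up to a sign that depends only on $k$, the difference $\chi^{k,d}-\chi$ is the indicator of the $d$ points next to $\tau_k$ on that side. For the signal $h\chi$ these points have $d_i=1,\dots,d$. Different values of $k$ use disjoint sets of points. Hence the sequences
\[
\big(\langle\epsilon,\chi^{k,d}-\chi\rangle\big)_{d\le D},\qquad1\le k\le K-1,
\]
are independent copies of $(S_d)_{d\le D}$.

For integers $h\ge H$, let $G_h$ be the set of noise vectors for which the element-wise bound holds at the signal $h\chi$. Let $G$ be the set of noise vectors that lie in infinitely many $G_h$. Then $\Pr(G)\ge1-\delta$.

Fix $\epsilon\in G$. Along a subsequence, the errors $\hat x(h\chi+\epsilon)-h\chi$ converge to a vector $e$ with $|e_i|\le\phi(d_i)$. The residuals $r(h\chi+\epsilon)$ then converge to $v=\epsilon-e$. Apply \eqref{eq:mono} with $y=h\chi+\epsilon$ and a fixed $y'$, divide by $h$, and pass to the limit. This gives $\langle v,\chi\rangle\ge\langle r(y'),\chi\rangle$. Since $y'$ is arbitrary and $v$ is a limit of residuals,
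\[
\langle v,\chi\rangle\ge Q(\chi)\ge Q(\chi^{k,d})\ge\langle v,\chi^{k,d}\rangle.
\]
Consequently
\[
\langle\epsilon,\chi^{k,d}-\chi\rangle\le\langle e,\chi^{k,d}-\chi\rangle\le\Phi(d)\qquad\text{for all }k\text{ and }d.
\]
So on $G$ all $K-1$ walks stay below $\Phi$, and $q(\phi)^{K-1}\ge\Pr(G)\ge1-\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:profile}(b)}
We build a penalty whose solution is the oracle estimator minus a prescribed bias. Put
\[
\zeta=14\sigma\sqrt{\log(2K/\delta)/D},\qquad\Gamma(d)=\Phi(d)+\zeta d,\qquad A=\Gamma(D),\qquad H=16nA^2/\zeta.
\]
For vectors $u,v,w$ we write $U,V,W$ for their partial sums, which start from $0$ at $t=0$.

\medskip\noindent\emph{The penalty.} A \emph{pattern} $\pi$ consists of points $\tau_1<\dots<\tau_{K-1}$ that cut the sample into segments of length between $2D$ and $6D$, together with signs $s_1,\dots,s_{K-1}$. Define $u_\pi$ through its partial sums:
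\[
U_\pi(t)=s_k\big(A-\Gamma(|t-\tau_k|)\big)\ \text{ if }|t-\tau_k|\le D,\qquad U_\pi(t)=0\ \text{ otherwise}.
\]
This is consistent where two ranges meet, since both values are $0$ there. Each entry of $u_\pi$ is zero or has absolute value $\phi(d_i)+\zeta\le A$, where $d_i$ refers to the segments of $\pi$.

Let $F_\pi$ be the set of vectors $v$ such that
\[
V(n)=0,\qquad V(\tau_k)=s_kA\ \text{ for all }k,\qquad|V(t)|\le A-\zeta/2\ \text{ for all other }t.
\]
This set is compact and contains $u_\pi$. Our penalty is the finite convex function
\begin{equation}\label{eq:R}
R(z)=\max_\pi\ \max_{v\in F_\pi}\ \langle v,\,z+u_\pi\rangle.
\end{equation}

\medskip\noindent\emph{The good event.} Let $x\in\calX(H)$, and let $\pi$ be its pattern, with $s_k=\operatorname{sign}(x_{\tau_k}-x_{\tau_k+1})$. Let $P$ be the operator that averages over each segment of $x$. Consider two conditions on the noise.
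\begin{itemize}
\item[(E1)] In every segment, all partial sums of $\epsilon$ from its left end have absolute value at most $\zeta D/4$.
\item[(E2)] For all $k$ and $d\le D$, both $s_k\,\epsilon((\tau_k,\tau_k+d])$ and $-s_k\,\epsilon((\tau_k-d,\tau_k])$ are at most $\Phi(d)$.
\end{itemize}
By \eqref{eq:maximal}, (E1) fails with probability at most $2K\exp(-\zeta^2D/(192\sigma^2))\le\delta$. Condition (E2) involves $2(K-1)$ independent walks, so it has probability $q(\phi)^{2(K-1)}\ge1-2\delta$. Assume that both hold, and put
\[
w=\epsilon-P\epsilon,\qquad v=u_\pi+w.
\]
By (E1), $\|P\epsilon\|_\infty\le\zeta/8$ and $|W(t)|\le\zeta D/2$ for all $t$. Also $W$ vanishes at $n$ and at every $\tau_k$.

We check that $v\in F_\pi$. If $t=\tau_k\pm d$ with $1\le d\le D$, then (E2) gives $s_kW(t)\le\Phi(d)+\zeta d/8$. Hence
\[
-\zeta D/2\le s_kV(t)\le A-7\zeta d/8.
\]
At the remaining points other than the $\tau_k$ we have $|V(t)|=|W(t)|\le\zeta D/2$. Since $\zeta D/2\le A-\zeta/2$, it follows that $v\in F_\pi$.

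\medskip\noindent\emph{The solution.} Let $z=y-v=x+P\epsilon-u_\pi$. We show that the pair $(\pi,v)$ attains the maximum in \eqref{eq:R} at $z$.

If $v'\in F_\pi$, then $v-v'$ sums to zero on each segment, while $z+u_\pi=x+P\epsilon$ is constant on each segment. So $v$ and $v'$ give the same value.

If $v'\in F_{\pi'}$ with $\pi'\ne\pi$, then summation by parts gives
\[
\langle v-v',x\rangle=\sum_k|x_{\tau_k}-x_{\tau_k+1}|\,\big(A-s_kV'(\tau_k)\big)\ge H\zeta/2.
\]
Indeed, every term is nonnegative. Both patterns have $K-1$ points, so some pair $(\tau_k,s_k)$ does not occur in $\pi'$, and for this pair $s_kV'(\tau_k)\le A-\zeta/2$. Moreover $\|v\|_1$ and $\|v'\|_1$ are at most $2nA$, and the entries of $P\epsilon$, $u_\pi$ and $u_{\pi'}$ are bounded by $A$. Therefore
\begin{align*}
\langle v,z+u_\pi\rangle-\langle v',z+u_{\pi'}\rangle
&=\langle v-v',x\rangle+\langle v,P\epsilon\rangle-\langle v',P\epsilon-u_\pi+u_{\pi'}\rangle\\
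&\ge H\zeta/2-8nA^2=0.
\end{align*}

Thus $y-z=v$ is a subgradient of $R$ at $z$, which means that $\hat x=z$. Finally,
\[
|\hat x_i-x_i|=|(P\epsilon-u_\pi)_i|\le\phi(d_i)+9\zeta/8,
\]
and $9\zeta/8\le16\sigma\sqrt{\log(2K/\delta)/D}$. \qed

\section{Conclusion}
Among the three terms in the element-wise bound for the fused lasso, the two that involve the tuning parameter can be replaced by $\sigma\sqrt{\log(en/m)/m}$ without leaving the class of convex estimators. Uniformly over jump sizes, an estimator with parametric accuracy at the zero signal can do no better in order. For very large jumps between segments of comparable length, the remaining term $\sigma/\sqrt d$ can be redistributed by a convex penalty but not removed, and a boundary crossing probability says which redistributions are possible.

Several questions remain. The penalty \eqref{eq:R} is an example and not a practical method: it is built for a given $K$, it needs very large jumps, and we make no claim about computing it. We do not know the smallest $H$ for which Theorem~\ref{thm:profile}(b) holds. The constant $\sqrt2$ is obtained in probability on a given segment, and we have not proved it for the mean square error. Our proof of Theorem~\ref{thm:det} also uses the order of the real line, so the analogue for vector-valued signals, the setting of the group fused lasso in \cite{Zhang2019}, is not covered.

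\end{document}
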